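\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\let\eps=\varepsilon
\let\g=\gamma
\let\D=\Delta
\let\kap=\varkappa
\let\ups=\upsilon
\let\ls=\leqslant
\let\gs=\geqslant
\def\pr{\mathbf{P}}
\def\E{\mathbf{E}}
\def\Tp{\mathbf{T}}
\def\G{\mathcal{G}}
\def\Len{\mathcal{L}}
\def\Id{\mathrm{Id}}
\def\tr{\mathop{\rm tr}\nolimits}
\def\TV{\mathrm{TV}}

\title{The optimal length of exact confidence intervals\\ for the Orey index: a cube-root law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The known exact confidence intervals for the Orey index of a Gaussian process use an upper bound $\ups$ for the absolute row sums of the covariance matrix of second differences, and their length grows like $\ups^{1/2}$. For every $\ups\gs3$ we find, up to constants, the smallest length that an interval valid under the same hypotheses can have at fractional Brownian motion. With $n$ observations it grows like $\ups^{1/3}$ up to $\ups=n^{3/4}$, then linearly, and it stops growing at $\ups=n^{3/4}\sqrt{\ln n}$. The same length is attained at three standard processes with non-stationary increments.
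\end{abstract}

\section{Introduction}

Let $X=\{X(t)\colon t\in[0,T]\}$ be a centered Gaussian process and put $\sigma_X(s,t)=\|X(t)-X(s)\|_2$. Fix a known constant $\kap>0$. We assume that for some $\g\in(0,1)$:

\smallskip
(C1)\quad $\sigma_X(0,\delta)\asymp\delta^\g$ as $\delta\downarrow0$;

(C2)\quad $\sigma_X(t,t+h)/(\kap h^\g)\to1$ as $\delta\downarrow0$, uniformly in $0<h\ls\delta$ and $\varphi(\delta)\ls t\ls T-\delta$, for every continuous $\varphi\gs0$ with $\varphi(\delta)\to0$ and $\varphi(\delta)/\delta\to\infty$.
\smallskip

\noindent Then $\g$ is the extended Orey index of $X$ in the sense of Kubilius \cite{k1}. The basic example is $\kap B^\g$, where $B^\g$ is fractional Brownian motion (fBm).

The process is observed at $t_k=kT/n$, $0\ls k\ls n$, where $n>\max(T,3)$. Write $N=n-1$, $\ell=\ln(n/T)$ and $g(x)=2x\ell-\ln(4-4^x)$ for $0<x<1$. For $1\ls j,k\ls N$ set
\[
\D_k=X(t_{k+1})-2X(t_k)+X(t_{k-1}),\qquad d_{jk}=\kap^{-2}e^{g(\g)}\,\E\D_j\D_k,
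\]
\[
\bar d=\frac1N\sum_kd_{kk},\qquad \nu_n=\max_k\sum_j|d_{jk}|.
\]
For $\kap B^\g$ one has $d_{jk}=\rho_\g(j-k)$, where (see \cite{bc})
\begin{equation}\label{rho}
\rho_\g(0)=1,\qquad \rho_\g(r)=O(|r|^{2\g-4}),\qquad \sum_{r\in\mathbb Z}|\rho_\g(r)|\ls\frac83 .
\end{equation}

\begin{dfn}
Let $0<\alpha<1/2$, $3\ls\ups\ls\infty$ and $0\ls\eps\ls1/2$. Denote by $\G_n(\ups,\eps)$ the class of centered Gaussian processes that satisfy (C1) and (C2) for some $\g$ and have $\nu_n\ls\ups$ and $|\bar d-1|\ls\eps$. An interval $I$ computed from the observations is \textbf{exact} on $\G_n(\ups,\eps)$ if $\pr(\g\in I)\gs1-\alpha$ for every process of this class.
\end{dfn}

Estimators of $\g$ based on quadratic variations have a large asymptotic theory; see \cite{il,k1,k2}, and \cite{bf} for efficiency in the parametric case. Non-asymptotic intervals for fBm are due to Breton, Nourdin and Peccati \cite{bnp} and Breton and Coeurjolly \cite{bc}. Kubilius and Melichov \cite{km} extended them to an interval that is exact on $\G_n(\ups,\eps)$. For $\ups=o(n)$ its length is of order $(\eps+\sqrt{\ups/n})/\ln n$.

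The number $\nu_n$ is not observed, and most of \cite{km} is spent on finding admissible values of $\ups$. These may be far above $\nu_n$. For instance, the value given there for the fractional Ornstein--Uhlenbeck process diverges as the a priori bound on the Hurst index tends to one.

The purpose of this paper is to find how much a cautious choice of $\ups$ must cost. Fix a compact interval $J\subset(0,1)$ of positive length and put
\[
\Len_n(\ups,\eps)=\inf\Big\{\sup_{\g\in J}\E_{\kap B^\g}|I|\colon\ I\text{ is exact on }\G_n(\ups,\eps)\Big\}.
\]
Thus coverage is required on the whole class, and length is measured at fBm. We prove that, uniformly in $\ups$ and $\eps$,
\begin{equation}\label{answer}
\Len_n(\ups,\eps)\asymp\frac{\eps+r_n(\ups)}{\ln n},\qquad
r_n(\ups):=\min\bigg\{\frac{\ups^{1/3}}{\sqrt n}+\frac\ups n,\ \frac{\sqrt{\ln n}}{n^{1/4}}\bigg\}.
\end{equation}
In particular, for $\ups\ls n^{3/4}$ the factor $\ups^{1/2}$ of \cite{km} can be replaced by $\ups^{1/3}$ with no new hypothesis, and by nothing of smaller order. The reason is that the sample kurtosis of one path gives an upper confidence bound for the $\ell^4$ norm of the covariances. Interpolation with the assumed $\ell^1$ bound then controls their $\ell^2$ norm.

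We have not found this question in the literature. Its form follows the adaptation theory of Cai and Low \cite{cl}; a recent instance for independent contaminated observations is \cite{wcg}. Efron \cite{ef} observed that correlation among normal variables imitates a change of scale. The link between the Hermite coefficients of their empirical distribution and the power sums of their correlations is developed by Azriel and Schwartzman \cite{as}. These two observations underlie our lower and upper bounds, respectively.

Section 2 constructs the intervals. Section 3 proves the matching lower bound. Section 4 treats the three examples of \cite{km}. Unless stated otherwise, the positive constants $c,C$ and the meaning of ``large $n$'' depend only on $\alpha,J,T,\kap$.

\section{Confidence intervals}

We start from two known inequalities.

\begin{thm}\label{known}
{\rm(i) (\cite{nsv}, Comparison lemma and the remark on log-concave measures in \S1.)} If $P$ is a polynomial of degree at most $4$ in a Gaussian vector, then
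$\pr(|P|\gs(4\lambda)^4y)\ls\pr(|P|\gs y)^\lambda$ for all $y>0$, $\lambda\gs1$.

{\rm(ii) (\cite{lm}, Lemma 1.)} If $\lambda_i\gs0$ and $Z_i$ are independent standard normal variables, then for $x>0$
\[
\pr\Big(\sum\lambda_i(Z_i^2-1)\gs2\big(x\textstyle\sum\lambda_i^2\big)^{1/2}+2x\max\lambda_i\Big)\ls e^{-x}.
\]
\end{thm}

Introduce the quadratic variation and the sample excess kurtosis
\[
S_n=\frac1N\sum_k\D_k^2,\qquad K_n=\frac1{NS_n^2}\sum_k\D_k^4-3 .
\]
Let $Y_k=\D_k/\sqrt{\E S_n}$ and $\tilde d_{jk}=\E Y_jY_k=d_{jk}/\bar d$. Set
\[
V=\frac1N\sum_kY_k^2,\qquad A_r=\frac1{N^2}\sum_{j,k}|\tilde d_{jk}|^r,\qquad a=\sqrt{A_2},\qquad u=\frac{\ups}{(1-\eps)N}.
\]
We can write $V=\sum\lambda_iZ_i^2$, where the $\lambda_i$ are the eigenvalues of $(\tilde d_{jk}/N)$. Hence $\sum\lambda_i=1$, $\sum\lambda_i^2=a^2\ls1$, and $V$ has variance $2a^2$. On $\G_n(\ups,\eps)$ we have $A_1\ls u$ and $a^2\ls\max\lambda_i\ls u$.

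\begin{lem}\label{tails}
{\rm(i)} For $P$ as in Theorem \ref{known} and $\delta>0$, \ $\pr\big(|P|<(\delta/16)^4\|P\|_2\big)\ls\delta$.

{\rm(ii)} Let $x=\ln(4/\alpha)$ and $z=2(\sqrt x+x)$. Then $\pr(e^{-za}\ls V\ls1+za)\gs1-\alpha/2$.
\end{lem}
\begin{proof}
Part (i) is an explicit case of the Carbery--Wright inequality \cite{cw}. Suppose $\pi_0=\pr(|P|<y)>0$ and put $\Lambda=(|P|/y)^{1/4}/4$. Then $\pr(\Lambda\gs\lambda)\ls e^{-\pi_0\lambda}$ for $\lambda\gs1$, so $\E\Lambda^8\ls1+8!\,\pi_0^{-8}\ls(4/\pi_0)^8$. Thus $\|P\|_2\ls(16/\pi_0)^4y$, which gives (i).

In (ii), the upper tail has probability at most $e^{-x}$ by Theorem \ref{known}(ii). The function $\lambda\mapsto\ln(1+2t\lambda)/\lambda$ is convex for $t>0$. Jensen's inequality with weights $\lambda_i$ gives $\E e^{-tV}\ls(1+2ta^2)^{-1/(2a^2)}$. Choosing $1+2ta^2=e^y$ we get
\[
\pr(V\ls e^{-y})\ls\exp\Big(-\frac{y-1+e^{-y}}{2a^2}\Big)\ls\exp\Big(-\frac{y^2}{2a^2(2+y)}\Big).
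\]
This is at most $e^{-x}$ when $y\gs2a\sqrt x+2a^2x$, in particular for $y=za$.
\end{proof}

It remains to bound $a$ from the data. The first bound is the source of the cube root.

\begin{prop}\label{kurt}
Let $P=K_nV^2=N^{-1}\sum_kY_k^4-3V^2$. For $X\in\G_n(\ups,\eps)$ and $\ups<\infty$,
\[
a\ls\big(u\|P\|_2/\sqrt{24}\big)^{1/3}+3u .
\]
\end{prop}
\begin{proof}
Put $Q=V-1$ and
\[
W=\frac1N\sum_k\big(Y_k^4-6\tilde d_{kk}Y_k^2+3\tilde d_{kk}^2\big),\qquad
Q'=\frac6N\sum_k(\tilde d_{kk}-1)(Y_k^2-\tilde d_{kk}).
\]
Since $\sum_k\tilde d_{kk}=N$, expansion gives
\begin{equation}\label{dec}
P=W+Q'+\frac3N\sum_k(\tilde d_{kk}-1)^2-3Q^2 .
\end{equation}
The variable $W$ lies in the fourth Wiener chaos and $\|W\|_2^2=24A_4$. The variables $Q$ and $Q'$ lie in the second chaos, and the kernel $f$ of $Q$ has norm $a$. The fourth chaos component of $Q^2$ is the multiple integral of $f\otimes f$, whose norm is at most $\sqrt{24}\,a^2$. Projecting (\ref{dec}) on the fourth chaos, we obtain
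$\sqrt{A_4}\ls\|P\|_2/\sqrt{24}+3a^2$.
By H\"older's inequality $A_2\ls A_1^{2/3}A_4^{1/3}$. Therefore
\begin{equation}\label{holder}
a^3\ls u\sqrt{A_4}\ls u\|P\|_2/\sqrt{24}+3ua^2 .
\end{equation}
If $a>3u$, then $(a-3u)^3\ls a^2(a-3u)\ls u\|P\|_2/\sqrt{24}$.
\end{proof}

The second bound does not involve $\ups$. It compares the estimator of $\g$ that uses $\kap$ with the classical ratio estimator \cite{il}. Fix a compact interval $J'\subset(0,1)$ containing $J$ in its interior. Let $\hat\g(x)=g^{-1}(\ln(\kap^2/x))$ where this is defined, and
\[
S_n'=\frac1{N-2}\sum_{k=2}^{N-1}(\D_{k-1}+2\D_k+\D_{k+1})^2,\qquad
\Theta_n=\Big|\frac{S_n'}{S_n}-4^{\hat\g(S_n)}\Big|.
\]
We set $\Theta_n=\infty$ unless $\hat\g(S_n)\in J'$. The terms of $S_n'$ are squared second differences with step $2T/n$.

\begin{prop}\label{curv}
There is $\eta>0$ such that, for large $n$ and every non-zero centered Gaussian vector $\D=(\D_k)$,
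\[
\pr(\ell\,\Theta_n<\eta a^2)\ls\alpha/4 .
\]
\end{prop}
\begin{proof}
We first prove a deterministic claim. \emph{For every $\delta\in(0,1)$ there are $\eta_1>0$ and $n_1$ with the following property. Let $n\gs n_1$, $\sigma>0$, $0<R\ls1$, and let $h$ be a trigonometric polynomial of degree at most one. Then the set of $y\in(-\pi,\pi)$ such that $x=1+R\cos y$ satisfies}
\[
\hat\g(\sigma x)\in J',\qquad \ell\,\big|h(y)-x4^{\hat\g(\sigma x)}\big|\ls\eta_1R^2
\]
\emph{has measure at most $\delta$.}

Suppose the claim fails along a sequence with $n\to\infty$ and $\eta_1\to0$. Let $E_n$ be the part of the set lying in $|y|\ls\pi-\delta/4$. It has measure at least $\delta/2$, and in this range of $y$ the point $x$ stays in a fixed interval $[x_0,2]$, $0<x_0<1$. On compact subsets of $(0,1)$ we have $g'=2\ell+O(1)$ and $g''=O(1)$. So $\hat\g(\sigma x)$ is eventually defined on all of $[x_0,2]$. Along a subsequence it tends to a constant $\g_*\in J'$, we have $R\to R_*\in[0,1]$, and
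\[
\Psi(x):=\ell x\big(4^{\hat\g(\sigma x)}-4^{\hat\g(\sigma)}\big)\longrightarrow-4^{\g_*}(\ln2)\,x\ln x\qquad\text{in }C^2[x_0,2].
\]
By Taylor's formula, $R^{-2}\Psi(1+R\cos y)$ differs from $\cos^2y\int_0^1(1-v)\Psi''(1+vR\cos y)\,dv$ by a multiple of $\cos y$. Hence there are trigonometric polynomials $h_n$ of degree at most one with
\[
\sup_{E_n}|h_n-\Phi|\to0,\qquad \Phi(y)=\cos^2y\int_0^1\frac{(1-v)\,dv}{1+vR_*\cos y}.
\]
The $h_n$ are bounded on sets of measure $\delta/2$, so their coefficients are bounded, and a subsequence converges to some $h_*$. Then $h_*=\Phi$ on the upper limit of the corresponding sets $E_n$, which has positive measure. By analyticity $h_*=\Phi$ on $(-\pi,\pi)$. This is impossible, because $\Phi\not\equiv0$ has double zeros at $\pm\pi/2$. The claim follows.

We now use a random rotation, as Kane \cite{ka} does for polynomials. Let $\D^*$ be an independent copy of $\D$, with corresponding variable $V^*$, and let $\phi$ be an independent uniform angle. The vector $\D\cos\phi+\D^*\sin\phi$ has the law of $\D$. Given $\D$ and $\D^*$, its statistics have the form $S_n=\sigma(1+R\cos y)$ and $S_n'=\sigma h(y)$. Here $y$ is a shift of $2\phi$, hence uniform, and
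\[
|V-V^*|/(V+V^*)\ls R\ls1 .
\]
Since $x\ls2$, the claim with $\delta=\alpha/8$ shows that $\ell\Theta_n\ls\eta_1R^2/2$ with probability at most $\alpha/8$. Also $\|V-V^*\|_2=2a$ and $\E(V+V^*)=2$. By Lemma \ref{tails}(i) and Markov's inequality, $\pr(R<ca)\ls\alpha/8$ for a small $c$. Take $\eta=\eta_1c^2/2$.
\end{proof}

With $z$ from Lemma \ref{tails} and $B=(64/\alpha)^4(1+z)^2/\sqrt{24}$, define
\[
\hat a_1=\min\big\{1,\ \sqrt u,\ (Bu|K_n|)^{1/3}+3u\big\},\qquad
\hat a_2=\min\big\{\hat a_1,\ \sqrt{\ell\Theta_n/\eta}\big\},
\]
where $\hat a_1=1$ if $\ups=\infty$. For $r\gs0$ let
\[
I_n(r)=\big\{x\in(0,1)\colon\ |g(x)-\ln(\kap^2/S_n)|\ls r-\ln(1-\eps)\big\}.
\]
Since $g'\gs2\ell$, this is an interval of length at most $(r+2\eps)/\ell$. We estimate its length under the following condition, which holds trivially for fBm:

\smallskip
(C3)\quad $\sup_n\sum_{j,k=1}^N\big(d_{jk}-\rho_\g(j-k)\big)^2<\infty$.

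\begin{thm}\label{upper}
The interval $I_n(z\hat a_1)$ is exact on $\G_n(\ups,\eps)$ for every $n$, and $I_n(z\hat a_2)$ is exact on it for large $n$. If $X$ satisfies (C3) and $\g\in J$, then for large $n$
\[
\E|I_n(z\hat a_1)|\ls\frac C{\ln n}\Big(\eps+\frac{\ups^{1/3}}{\sqrt n}+\frac\ups n\Big),\qquad
\E|I_n(z\hat a_2)|\ls\frac{C(\eps+r_n(\ups))}{\ln n}.
\]
In these two estimates the constants also depend on the supremum in (C3).
\end{thm}
\begin{proof}
By Lemma \ref{tails}, with probability at least $1-3\alpha/4$ we have
\[
|\ln V|\ls za,\qquad V\ls1+z,\qquad \|P\|_2\ls(64/\alpha)^4|K_n|V^2 .
\]
On this event $a\ls\hat a_1$ by Proposition \ref{kurt}. By Proposition \ref{curv}, also $a\ls\hat a_2$ outside a further event of probability $\alpha/4$. Both coverage statements now follow from
\begin{equation}\label{pivot}
g(\g)-\ln(\kap^2/S_n)=\ln\bar d+\ln V,\qquad |\ln\bar d|\ls-\ln(1-\eps).
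\end{equation}

Assume (C3). Then $|d_{jk}|\ls C$, $\sum d_{jk}^2\ls Cn$, $\sum(d_{kk}-1)^2\ls C$ and $\bar d=1+O(n^{-1/2})$. So $A_2$ and $A_4$ are $O(1/n)$. As $\|Q^2\|_2\ls CA_2$, formula (\ref{dec}) gives $\|P\|_2\ls Cn^{-1/2}$. The event $|V-1|>1/2$ has probability $O(1/n)$, and on it we use $\hat a_i\ls1$. On its complement $|K_n|\ls4|P|$. This proves the first estimate.

By (C3) and the Cauchy--Schwarz inequality, $\E S_n'/\E S_n=4^\g+O(n^{-1/2})$. The variance of $S_n'/\E S_n'$ is at most $CA_2=O(1/n)$. If $|V-1|\ls1/2$ and $n$ is large, the identity in (\ref{pivot}) shows that $\hat\g(S_n)\in J'$ and
\[
\Theta_n\ls C\big(|V-1|+|S_n'/\E S_n'-1|+n^{-1/2}\big).
\]
Hence $\E\hat a_2\ls Cn^{-1/4}\sqrt{\ln n}$. Together with $\hat a_2\ls\hat a_1$ this proves the second estimate.
\end{proof}

\begin{rem}
Theorem \ref{upper} is a statement about rates. The constant $B$ is explicit but very large. The constant $\eta$, needed only for $\ups>n^{3/4}\sqrt{\ln n}$, comes from a compactness argument. If asymptotic coverage is enough, the cube root is available with a small constant, as we show next.
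\end{rem}

\begin{prop}
Let $q_\alpha$ be the $(1-\alpha)$-quantile of $|Z_1|/|Z_2|^{1/3}$, where $Z_1,Z_2$ are independent standard normal variables. Put $\hat r=\sqrt2\,q_\alpha(u|K_n|/\sqrt{24})^{1/3}$. For fixed $\ups<\infty$ and any sequence $\eps=\eps_n$,
\[
\liminf_{n\to\infty}\ \inf_{\G_n(\ups,\eps)}\pr\big(\g\in I_n(\hat r)\big)\gs1-\alpha .
\]
\end{prop}
\begin{proof}
Take any sequence of processes in these classes. The entries and absolute row sums of $(\tilde d_{jk})$ are at most $2\ups$. Every joint cumulant of $NQ$, $NQ'$, $NW$ is a finite sum over connected diagrams, and summation along a spanning tree bounds each diagram by $O(N)$. So along subsequences $\sqrt N(Q,Q',W)$ has a Gaussian limit. By orthogonality of chaoses, its last component is independent of the first two.

We may assume that $NA_2\to v_2\gs1$, $NA_4\to v_4\gs1$ and $Nu\to v$. Then $v_2^{3/2}\ls v\sqrt{v_4}$ by (\ref{holder}). By (\ref{dec}), along a further subsequence
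\[
\sqrt N(\ln V,K_n)\Longrightarrow\big(\sqrt{2v_2}\,Z_1,\ \sqrt{24v_4}\,(Z_2+\zeta)\big),
\]
where $(Z_1,\zeta)$ is independent of $Z_2$, and $\zeta=+\infty$ is allowed. By (\ref{pivot}) the limiting probability of non-coverage is at most $\pr(|Z_1|\gs q_\alpha|Z_2+\zeta|^{1/3})$. Conditioning on $(Z_1,\zeta)$ shows that this is at most its value for $\zeta=0$, which is $\alpha$.
\end{proof}

\section{The optimal length}

We shall construct a mixture of processes from $\G_n(\ups,0)$, all with one index $\g_0$, that looks like an fBm with a different, random index. Below $\TV$ is the total variation distance, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the order of quadratic forms. ``Row sum'' always means the sum of absolute values.

Every centered Gaussian vector $(x_0,\dots,x_n)$ is the sample of a process satisfying (C1) and (C2) with any prescribed $\g$. Indeed, take an independent $B^\g$ and add to $\kap B^\g$ the piecewise linear interpolation of $x_k-\kap B^\g(t_k)$. For fixed $n$ this changes $\sigma_X(t,t+h)$ by $O(h)$. It therefore suffices to construct samples.

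Let $\g_0$ be the midpoint of $J$. We take $X(0)=0$ and describe a sample by
\[
G_k=\kap^{-1}(n/T)^{\g_0}\big(X(t_k)-X(t_{k-1})\big),\qquad1\ls k\ls n .
\]
For a process of index $\g_0$, the matrix $(d_{jk})$ is the covariance of $\nabla G/\sqrt{4-4^{\g_0}}$, where $(\nabla G)_k=G_{k+1}-G_k$. Let $\Tp(f)$ be the $n\times n$ Toeplitz matrix with entries $\hat f_{j-k}=(2\pi)^{-1}\int_{-\pi}^\pi e^{-i(j-k)\lambda}f(\lambda)\,d\lambda$. Put
\[
\g_t=\g_0-\frac{\ln(1+t)}{2\ell}.
\]
For $X=\kap B^{\g_t}$ the covariance of $G$ is $\Sigma_t=\Tp(F_t)$, where $F_t=(1+t)f_{\g_t}$ and (see \cite{be})
\begin{equation}\label{spec}
f_\g(\lambda)=2\sin(\pi\g)\Gamma(2\g+1)(1-\cos\lambda)\sum_{j\in\mathbb Z}|\lambda+2\pi j|^{-1-2\g}.
\end{equation}
The first lemma replaces the curve $\Sigma_t$ by a straight line. Put $m=3n$.

\begin{lem}\label{lin}
For large $n$ there is an $n\times m$ matrix $A$ such that $AA^\top\preceq2\Sigma_0$, the row and column sums of $L=\nabla A$ are at most $C$, and, uniformly in $|t|\ls n^{-1/5}$,
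\[
\TV\big(\mathcal N(0,\Sigma_t),\,\mathcal N(0,\Sigma_0+tAA^\top)\big)\ls Ct^2\sqrt n/\ell+o(1).
\]
\end{lem}
\begin{proof}
Separate the term $j=0$ in (\ref{spec}). This gives $\ln f_\g(\lambda)=(1-2\g)\ln|\lambda|+w(\g,\lambda)$, where $|\partial_\g^i\partial_\lambda^jw|\ls C_{ij}|\lambda|^{-j}$ for $i,j\gs0$, $\g\in J$ and $0<|\lambda|\ls\pi$. Hence
\begin{equation}\label{ratio}
\frac{F_t}{F_0}=(1+t)^{\psi}e^{O(t^2/\ell^2)},\qquad
\psi:=1-\frac{\partial_\g\ln f_\g|_{\g=\g_0}}{2\ell}=1+\frac{\ln|\lambda|+O(1)}\ell .
\end{equation}
Let $\lambda_0=n^{-7/8}$. For large $n$ we have $1/10\ls\psi\ls2$ on $|\lambda|\gs\lambda_0/2$. Fix a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. The function $q=\chi(|\lambda|/\lambda_0)\sqrt{F_0\psi}$ is even and smooth on the circle. It vanishes for $|\lambda|\ls\lambda_0/2$, and $|q^{(j)}|\ls C_j|\lambda|^{1/2-\g_0-j}$. Define
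\[
A=(\hat q_{i-k}),\qquad1\ls i\ls n,\quad-n<k\ls2n .
\]
Then $AA^\top\preceq\Tp(q^2)\preceq2\Sigma_0$. The bound on $q^{(12)}$ gives
\begin{equation}\label{trunc}
\tr\big(\Tp(q^2)-AA^\top\big)\ls n\sum_{|j|>n}\hat q_j^2\ls Cn(n\lambda_0)^{-24}=Cn^{-2}.
\end{equation}
The entries of $L$ are the Fourier coefficients of $(e^{-i\lambda}-1)q$. This function and its derivative are $O(|\lambda|^{1/2-\g_0})$, hence bounded in $L^2$. So the coefficients are bounded in $\ell^1$, which proves the assertion on $L$.

Put $\varrho=(F_t-F_0-tq^2)/F_0$ and $\vartheta=(1-\g_0)/16$. By (\ref{ratio}), for large $n$,
\[
|\varrho|\ls Ct^2\,\frac{1+|\ln|\lambda||}{\ell}\quad\text{if }|\lambda|\gs\lambda_0,\qquad
|\varrho|\ls C|t|\,|\lambda|^{-\vartheta}\quad\text{if }|\lambda|<\lambda_0 .
\]
The first bound uses $(1+t)^\psi=1+t\psi+O(t^2|\psi-1|)$.

The matrix $M=\Sigma_0^{-1/2}\Tp(\varrho F_0)\Sigma_0^{-1/2}$ represents the compression of multiplication by $\varrho$ to the span of $e^{ik\lambda}$, $1\ls k\ls n$, in $L^2(F_0\,d\lambda/2\pi)$. Thus $\|M\|_F^2\ls\tr(\Sigma_0^{-1}\Tp(\varrho^2F_0))$. Next, the Cauchy--Schwarz inequality $(x^\top y)^2\ls x^\top\Tp(F_0)x\cdot y^\top\Tp(1/F_0)y$ implies $\Sigma_0^{-1}\preceq\Tp(1/F_0)$. Finally, the Fej\'er kernel is at most $Cn/(1+n^2\lambda^2)$, and $1/F_0\asymp|\lambda|^{2\g_0-1}$ with $|2\g_0-1|<1$. So the $n$th Fej\'er mean of $1/F_0$ is at most $C(|\lambda|\vee n^{-1})^{2\g_0-1}$. These three facts yield
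\begin{align*}
\|M\|_F^2&\ls\tr\big(\Tp(1/F_0)\Tp(\varrho^2F_0)\big)
\ls Cn\int_{-\pi}^\pi\varrho^2|\lambda|^{1-2\g_0}(|\lambda|\vee n^{-1})^{2\g_0-1}d\lambda\\
&\ls Cnt^4/\ell^2+Ct^2n^{1+2\vartheta}\lambda_0\ls Cnt^4/\ell^2+Ct^2n^{1/4}.
\end{align*}
Also $\|\Sigma_0^{-1}\|\ls\tr\Tp(1/F_0)\ls Cn$. With (\ref{trunc}) we obtain
\[
\big\|\Sigma_0^{-1/2}(\Sigma_t-\Sigma_0-tAA^\top)\Sigma_0^{-1/2}\big\|_F\ls Ct^2\sqrt n/\ell+o(1).
\]
Since $\Sigma_0+tAA^\top\succeq\Sigma_0/2$, the formula for the Kullback--Leibler divergence of Gaussian laws and Pinsker's inequality finish the proof.
\end{proof}

Let $\theta=(1-2\alpha)/6$. For $\xi\sim\mathcal N(0,\Id_p)$ put $\tau=|\xi|^2/p$. By the central limit theorem and the absence of atoms, there are $c_0,C_0>0$ such that
\[
\Omega=\{c_0\ls\sqrt p\,|\tau-1|\ls C_0\}
\]
has probability at least $1-\theta$ for every $p\gs1$. Let $\Xi$ be a random $m\times p$ matrix with $\E\,\Xi\Xi^\top=\Id$, and let $Z\sim\mathcal N(0,\Id_m)$. Take $\xi,\Xi,Z$ independent and set
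\[
U=Z+\sqrt s\,\Xi\xi,\qquad s>0 .
\]
We use $U$ in two ways. Given $\Xi$, it is a correlated centered Gaussian vector. Given $\xi$, it will be close to white noise of variance $1+s\tau$.

\begin{prop}\label{reduce}
There is $c_1\in(0,1)$ with the following property. Suppose that $s\ls c_1$, that $s/\sqrt p\ls c_1n^{-1/4}\sqrt{\ln n}$, and that

{\rm(a)} $\E\big[\tr M(\Xi\Xi^\top-\Id)\big]^2\ls2\|M\|_F^2$ for every symmetric $M$;

{\rm(b)} with probability at least $1-\theta$, all row sums of $sL\Xi\Xi^\top L^\top$ are at most $c_1\ups$;

{\rm(c)} $\E\big[{\bf1}_\Omega\,\TV\big(\mathrm{Law}(U\mid\xi),\,\mathcal N(0,(1+s\tau)\Id)\big)\big]\ls\theta$.

\noindent Then $\Len_n(\ups,\eps)\gs cs/(\sqrt p\,\ln n)$ for large $n$.
\end{prop}
\begin{proof}
Let $G^0$ be an independent centered Gaussian vector with covariance $\Sigma_0-(1+s)AA^\top/4\succeq0$, and put $\widetilde G=G^0+AU/2$. Given $\Xi$, this vector is centered Gaussian with covariance
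\[
\Sigma_0+\tfrac s4A(\Xi\Xi^\top-\Id)A^\top\succeq(1-s/2)\Sigma_0 .
\]
Let $\bar d=\bar d(\Xi)$ be computed for this law and the index $\g_0$. Then $\bar d\gs1-s/2$. The bounds on the row and column sums of $L$ give $\|L\|\ls C$. So (a) with $M=L^\top L$ yields $\E(\bar d-1)^2\ls Cs^2/n$.

Set $G=\widetilde G/\sqrt{\bar d}$. On the event in (b), its conditional law has
\[
\nu_n\ls\frac{8/3+Cs+Cc_1\ups}{1-s/2}\ls\ups
\]
by (\ref{rho}), provided $c_1$ is small; here we use $\ups\gs3$. It is then the law of the sample of a process in $\G_n(\ups,0)$ with index $\g_0$. Hence every interval $I$ that is exact on $\G_n(\ups,\eps)$ satisfies
\begin{equation}\label{cover}
\pr(\g_0\in I(G))\gs1-\alpha-\theta .
\end{equation}

We now make three replacements. First, given $(\Xi,\xi)$, the vector $\widetilde G$ is Gaussian with covariance $\Sigma\succeq\Sigma_0/2$ and with a mean $\mu$ such that $|\Sigma^{-1/2}\mu|^2\ls s|\Xi\xi|^2$. By Pinsker's inequality, multiplication by $1+\delta$ moves such a law by at most $C|\delta|(\sqrt n+|\Sigma^{-1/2}\mu|)$ in total variation. Since $\E|\Xi\xi|^2=m$, replacing $G$ by $\widetilde G$ costs at most $Cs\ls\theta$ on average.

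Second, by (c) we may replace, on $\Omega$ and at an average cost $\theta$, the law of $\widetilde G$ given $\xi$ by $\mathcal N(0,\Sigma_0+tAA^\top)$, where $t=s(\tau-1)/4$.

Third, on $\Omega$ we have $|t|\ls C_0c_1n^{-1/4}\sqrt{\ln n}$. For small $c_1$ and large $n$, Lemma \ref{lin} lets us replace the last law by $\pr_t=\mathcal N(0,\Sigma_t)$ at a cost $\theta$.

As $\pr(\Omega)\gs1-\theta$, inequality (\ref{cover}) becomes $\E[{\bf1}_\Omega\pr_t(\g_0\in I)]\gs1-\alpha-5\theta$. But $\pr_t$ is the law of the sample of $\kap B^{\g_t}\in\G_n(\ups,\eps)$, so $\pr_t(\g_t\in I)\gs1-\alpha$. Consequently
\[
\E\big[{\bf1}_\Omega\,\pr_t(\g_0\in I,\ \g_t\in I)\big]\gs1-2\alpha-5\theta=\theta .
\]
On $\Omega$ we have $\g_t\in J$ and $|\g_t-\g_0|\gs cs/(\sqrt p\,\ln n)$. The assertion follows.
\end{proof}

To obtain the cube root we split the coordinates into hidden blocks, each with its own common factor. Let $1\ls b\ls m$ be an integer and $p=\lceil2m/b\rceil$. An urn holds $b$ balls of each of $p$ colours. Draw $m$ balls without replacement and call their colours $\iota_1,\dots,\iota_m$. With independent uniform signs $e_k$, put
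\begin{equation}\label{urn}
\Xi_{kj}=e_k{\bf1}\{\iota_k=j\},\qquad\text{so that}\quad U_k=Z_k+\sqrt s\,e_k\xi_{\iota_k}.
\end{equation}
No block has more than $b$ elements, and the urn is always at least half full. The next proof uses the moment expansion for Gaussian mixtures, as in \cite{cl2}. Related comparisons of sampling with and without replacement are in \cite{hn}.

\begin{lem}\label{hidden}
For the matrix (\ref{urn}) and $s\ls c$, the Kullback--Leibler divergence satisfies
\[
\E\big[{\bf1}_\Omega\,\mathrm{KL}\big(\mathrm{Law}(U\mid\xi)\,\big\|\,\mathcal N(0,(1+s\tau)\Id)\big)\big]\ls C(s^2+bs^4).
\]
\end{lem}
\begin{proof}
By the chain rule and convexity, the divergence is at most the sum over $k$ of the averaged divergences of $\mathrm{Law}(U_k\mid\xi,\iota_1,\dots,\iota_{k-1})$ from $\mathcal N(0,1+s\tau)$. Fix $k$, and let $w_j$ be the proportion of colour $j$ in the urn before the $k$th draw. The $w_j$ are independent of $\xi$. The remaining balls form a uniform random subset of size at least $pb/2\gs m$. Hence
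\begin{equation}\label{weights}
\sum_jw_j^2\ls\max_jw_j\ls2/p,\qquad \E\sum_j(w_j-1/p)^2\ls1/m,
\end{equation}
where the second bound follows from the hypergeometric variance.

Let $\phi$ be the standard normal density. The two laws being compared are $\phi*\mu$ and $\phi*\mu'$, where $\mu$ puts mass $w_j/2$ at each of $\pm\sqrt s\,\xi_j$ and $\mu'=\mathcal N(0,s\tau)$. On $\Omega$ we have $\tau\ls1+C_0$. For small $s$ this gives $s\tau\ls1/2$ and $\phi*\mu'\gs\phi/2$. Expansion in Hermite polynomials shows that $\int(\phi*\mu-\phi*\mu')^2/\phi=\sum_r(\mu_r-\mu_r')^2/r!$, where $\mu_r,\mu_r'$ are the moments. Since $\mathrm{KL}\ls\chi^2$, the $k$th divergence is at most
\[
2\sum_{r\gs1}\frac{s^{2r}}{(2r)!}D_r^2,\qquad D_r=\sum_jw_j\xi_j^{2r}-(2r-1)!!\,\tau^r .
\]
We have $D_1=\sum_j(w_j-1/p)(\xi_j^2-1)$, so $\E D_1^2\ls2/m$ by (\ref{weights}). For $r\gs2$, subtract $(2r-1)!!$ from both terms of $D_r$. Using (\ref{weights}) and $\E(\tau-1)^2=2/p$, we get
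\[
\E[{\bf1}_\Omega D_r^2]\ls\frac4p\Big((4r-1)!!+\big((2r-1)!!\big)^2r^2(1+C_0)^{2r}\Big)\ls\frac{C^r(2r)!}p .
\]
For small $s$ the $k$th term therefore contributes at most $C(s^2/m+s^4/p)$. Sum over $k$ and use $m/p\ls b$.
\end{proof}

\begin{thm}\label{main}
For large $n$, all $3\ls\ups\ls\infty$ and all $0\ls\eps\ls1/2$,
\[
c\,\frac{\eps+r_n(\ups)}{\ln n}\ls\Len_n(\ups,\eps)\ls C\,\frac{\eps+r_n(\ups)}{\ln n},
\]
where $r_n(\ups)$ is defined in (\ref{answer}).
\end{thm}
\begin{proof}
The upper bound is contained in Theorem \ref{upper}. We prove the lower bound in three parts. Below $c_*>0$ is a small constant, on which the constants $C$ do not depend.

\emph{The term $\eps$.} Define $\g'$ by $g(\g')=g(\g_0)-\ln(1-\eps)$. For large $n$ we have $\g'\in J$ and $\g'-\g_0\gs c\eps/\ln n$. The sample of $\kap B^{\g'}$ is also the sample of a process of index $\g_0$ with $d_{jk}=(1-\eps)\rho_{\g'}(j-k)$. Both processes belong to $\G_n(\ups,\eps)$. So an exact interval contains both $\g_0$ and $\g'$ with probability at least $1-2\alpha$, and $\Len_n(\ups,\eps)\gs c\eps/\ln n$.

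\emph{The case $\ups\ls n^{3/4}$.} Use (\ref{urn}) with $b=\lfloor\ups^{4/3}\rfloor$ and $s=c_*b^{-1/4}$. The matrix $\Xi\Xi^\top$ has entries $e_ke_l{\bf1}\{\iota_k=\iota_l\}$, so (a) holds. Its row sums are at most $b$. Hence those of $sL\Xi\Xi^\top L^\top$ are at most $Csb\ls Cc_*\ups$, which gives (b). By Lemma \ref{hidden} and Pinsker's inequality, the left side of (c) is at most $Cc_*$. Finally,
\[
s/\sqrt p\asymp c_*b^{1/4}n^{-1/2}\asymp c_*\ups^{1/3}n^{-1/2}\ls c_*n^{-1/4}.
\]
Proposition \ref{reduce} applies when $c_*$ is small. In this case $r_n(\ups)\ls2\ups^{1/3}n^{-1/2}$, so it gives the required bound.

\emph{The case $\ups>n^{3/4}$.} Put $\ups'=\min(\ups,n^{3/4}\sqrt{\ln n})$, so that $r_n(\ups)\ls2\ups'/n$. Take $p=\lceil\ln n\rceil$ and $s=c_*\sqrt p\,\ups'/n$; note that $s\to0$. Let $\Xi$ have independent $\mathcal N(0,1/p)$ entries. The left side of (a) equals $2\|M\|_F^2/p$, and the left side of (c) is zero. By Gaussian concentration, with probability tending to one all rows of $\Xi$ have Euclidean norm at most $3$ and $\|\Xi\|\ls3\sqrt{m/p}$. Then the rows of $L\Xi$ have norm at most $C$, and $\|L\Xi\|\ls C\sqrt{n/p}$. By the Cauchy--Schwarz inequality, the row sums in (b) are at most $Csn/\sqrt p=Cc_*\ups'$. Since $s/\sqrt p=c_*\ups'/n\ls c_*n^{-1/4}\sqrt{\ln n}$, Proposition \ref{reduce} applies and gives $\Len_n(\ups,\eps)\gs c\ups'/(n\ln n)$.
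\end{proof}

\section{Applications}

We show that each of the following processes satisfies
\begin{equation}\label{appl}
\text{(C3)},\qquad\nu_n=O(1),\qquad\bar d=1+O(1/n),
\end{equation}
with constants depending on its parameters. Their Orey indices are known from \cite{k1}. Thus, with $\eps=n^{-1/2}$ and any valid bound $\ups$, Theorem \ref{upper} gives intervals of expected length $O(r_n(\ups)/\ln n)$ for them, as for fBm. Apart from $\kap$, the intervals do not use the type of the process.

\subsection{Sub-fractional Brownian motion}

This process \cite{bgt} can be written as $X(t)=(B^H(t)+B^H(-t))/\sqrt2$ with a two-sided fBm. Here $\g=H$ and $\kap=1$.

\begin{lem}
Sub-fractional Brownian motion satisfies (\ref{appl}), and $\nu_n\ls8/3$.
\end{lem}
\begin{proof}
The representation gives $d_{jk}=\rho_H(j-k)+\rho_H(j+k)$. For fixed $k$, the integers $j-k$ and $-j-k$ with $j\gs1$ are all distinct. So $\nu_n\ls8/3$ by (\ref{rho}). The series $\sum_{j,k\gs1}\rho_H(j+k)^2$ and $\sum_{k\gs1}|\rho_H(2k)|$ converge, which gives the other two assertions.
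\end{proof}

\subsection{Bifractional Brownian motion}

This process \cite{hv} has covariance $2^{-K}\big((s^{2H}+t^{2H})^K-|t-s|^{2HK}\big)$. Here $\g=HK$ and $\kap^2=2^{1-K}$.

\begin{lem}
Bifractional Brownian motion satisfies (\ref{appl}) for all $H,K\in(0,1)$.
\end{lem}
\begin{proof}
Its covariance is that of $\kap B^\g$ minus $2^{-K}\big(s^{2\g}+t^{2\g}-(s^{2H}+t^{2H})^K\big)$. The subtracted kernel is positive semidefinite \cite{ln}, homogeneous of degree $2\g$, and smooth on $(0,\infty)^2$. Hence the matrix $h_{jk}=\rho_\g(j-k)-d_{jk}$ is positive semidefinite, its entries do not depend on $n$, and $h_{kk}=O(k^{2\g-4})$. It follows that $|h_{jk}|\ls C(jk)^{\g-2}$, which is summable over $j,k\gs1$.
\end{proof}

\subsection{Ornstein--Uhlenbeck process}

Let $X$ solve $X(t)=-\mu\int_0^tX(s)\,ds+\kap B^H(t)$ with $\mu>0$. Here $\g=H$.

\begin{lem}
The fractional Ornstein--Uhlenbeck process satisfies (\ref{appl}).
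\end{lem}
\begin{proof}
On $[0,T]$ we have $\sigma_X(s,t)\ls C|t-s|^H$. The second difference of the drift is $-\mu\int_{t_k}^{t_{k+1}}(X(s)-X(s-T/n))\,ds$, and its $L^2$ norm is $O(n^{-1-H})$. By the Cauchy--Schwarz inequality, $|d_{jk}-\rho_H(j-k)|\ls C/n$ for all $j,k$.
\end{proof}

\end{document}
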